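# Real or Fake: How Much Padding Bucketization Needs to Resist Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Bucketization hides a sensitive value among the values of other records, and a corruption attack removes this cover by learning those records. Wang, Wang, Fu and Wong proposed to restore it with fake values, when all values have the same privacy threshold. We ask how many fake values are needed for arbitrary thresholds. Records are independent with a known distribution $p$, and value $x_i$ has a threshold $f_i>p_i$ that must hold for every outcome. The adversary knows the algorithm and corrupts up to a fraction $\alpha$ of the target's bucket.

The first part of the paper shows that every scheme preserving the expected value frequencies needs at least

$$\max_{B:\,f(B)<1}\ \frac{p(B)-(1-\alpha)f(B)}{1-p(B)}$$

fake values per record, where $B$ ranges over sets of values. The second part gives a scheme that approaches this bound on large tables whenever $\alpha=1$, or no set of thresholds below 1 sums to exactly 1. In the remaining cases it approaches the bound while exceeding the thresholds by a factor arbitrarily close to 1. This exception is necessary: for 2-diversity on three equally likely values with $\alpha=1/2$, the formula gives $1/8$, but at least $1/6$ is required.

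## 1. Introduction

Medical and census tables are often published by *bucketization* [1]. The records are divided into buckets, and for each bucket the publisher lists its members and, separately, the multiset of their sensitive values. Under the *$F'$-privacy* of Wang, Wang, Fu and Wong [2], every value has its own limit on the probability with which it may be inferred. In a *corruption attack* [3], the adversary learns the values of some members elsewhere and crosses them off the list.

The defence in [2, Section 6] adds $\sigma$ fake values to each bucket, keeping all listed values distinct. An adversary who corrupts every member but one then faces $\sigma+1$ candidates. These candidates need not be equally likely.

**Example 1.** Exactly half of a hospital's patients have Diabetes. The hospital forms buckets of two patients with different diseases and adds one fake disease to each, as in Table 1. An adversary learns that Bob has Cancer. Two candidates remain for Alice. But the adversary knows that every bucket must contain a real case of Diabetes, so Alice has Diabetes. More fake diseases would not help.

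| Members | Published diseases |
|---|---|
| Alice, Bob | Cancer, Diabetes, HIV |
| Carol, Dave | Diabetes, Flu, Indigestion |
| … | … |

*Table 1: A padded bucketization.*

### 1.1 Real vs Fake

The publisher could be safe by listing every value many times in every bucket, but then the real values would be swamped. We look for the least amount of padding that suffices, over all ways of forming buckets and choosing fake values.

Let $p_i$ be the probability of value $x_i$ and $f_i$ its threshold. For a set $B$ of values, write $p(B)$ and $f(B)$ for the corresponding sums. Call $B$ *deficient* if $f(B)<1$. The adversary can never be allowed to conclude that a record's value lies in a deficient set. Define

$$\mu=\max_{B\text{ deficient}}p(B),\qquad
\rho_\alpha=\max_{B\text{ deficient}}\frac{p(B)-(1-\alpha)f(B)}{1-p(B)}. \tag{1}$$

The empty set is deficient, so $\rho_\alpha\ge 0$. Also $\rho_1=\mu/(1-\mu)$.

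Suppose the records are independent, $p_i<f_i$ for all $i$, and the published values must have expected frequencies $p$. Our results then say that, against full corruption, **the optimal fraction of published values that are fake is exactly the knapsack value $\mu$**, in the limit of large tables.

### 1.2 Contributions

The first part of the paper gives limits on padding.

- (Section 2) Distinct fake values do not protect frequent values from an adversary who knows the algorithm and the frequencies. For 13-diverse buckets on the Occupation frequencies reported in [2], some corruption gives certainty at least 75%, for every $\sigma$ and every rule for choosing distinct fakes.

- (Sections 3 and 4) Suppose the adversary corrupts up to a fraction $\alpha$ of a bucket and the thresholds must hold for every outcome. Then frequency-preserving schemes need $\rho_\alpha$ fake values per record, and arbitrary schemes need $(1-\mu)\rho_\alpha$. Both bounds hold for all bucket sizes.

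The second part assumes independent records with a known distribution and $p_i<f_i$.

- (Section 5) We give a frequency-preserving scheme that approaches $\rho_\alpha$. It meets the thresholds exactly if $\alpha=1$ or the thresholds have no *tie*, meaning that no set of thresholds below 1 sums to exactly 1. Otherwise it meets them within any factor $1+\varepsilon$. For $\alpha=1$, allowing error $\varepsilon$ in the rate and the frequencies, buckets of size linear in the domain size suffice when $\varepsilon$ and $\max_i p_i/f_i$ are fixed. This order is necessary for thresholds proportional to $p$.

- (Section 6) With a tie and $\alpha<1$, the optimal rate can be strictly larger than $\rho_\alpha$. In particular, it can be discontinuous at the thresholds of $\ell$-diversity.

### 1.3 Related Work

Tao et al. [3] introduced the corruption attack and answered it by perturbing real values. Martin et al. [4] computed the worst-case disclosure of an unpadded bucketization under bounded background knowledge. Xiao and Tao [5] used counterfeit records to protect repeated releases. Attacks based on knowing the algorithm were studied by Wong et al. [6]. The closest work is [2], whose bucketization scheme was developed further in [7]. The defence in [2] treats uniform thresholds and comes with no lower bound. To our knowledge, neither the optimal number of fake values nor a padding scheme for variable thresholds was known in this setting.

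Nonnegative noise, including geometric noise, is a familiar tool in differential privacy. Case et al. [8] study padding under approximate differential privacy and explain why a failure probability is needed there. Shuffle protocols that resist colluding users are discussed in [9]. Our requirement has no failure probability and only bounds posteriors from above. When $f_i/p_i$ is constant, it is a bound on the conditional pointwise maximal leakage of [10].

The randomized test in our algorithm follows the idea of propose-test-release [11]. The proofs use Hoeffding's lemma [12], the method of types [13], and a theorem of Walkup [14]. Section 6 uses the orthogonal polynomial argument known from covering radius bounds [15].

## 2. Analyzing Distinct Fake Values

The next theorem extends Example 1. It makes no independence assumption.

**Theorem 1 (Distinct values).** *Let a table of $n$ records be drawn from any distribution under which the expected frequency of $x_i$ is $p_i>0$. Suppose every bucket has at least $k$ records, and no value, real or fake, is published twice in one bucket. Then for some output, some record, and some values of the other records in its bucket, the posterior probability that the record has $x_i$ is at least*

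$$\frac{p_i}{1-(k-1)p_i}.$$

*Proof.* Let $\beta$ be the largest such posterior, and let $R$ be the number of records having $x_i$. Call a record *open* if $x_i$ is published for its bucket and no other member has $x_i$. Every record having $x_i$ is open. Whether a record is open is determined by the output and the other members' values. Hence $E[R]\le\beta\,E[\text{number of open records}]$.

An open record either has $x_i$ or lies in a bucket where nobody has $x_i$. The holders of $x_i$ occupy $R$ different buckets, so at most $n-kR$ records are of the second kind. Therefore $p_i\le\beta(p_i+1-kp_i)$. ∎

The most frequent Occupation in [2] has frequency 7.5%, which permits 13-diversity. With $k=13$, Theorem 1 gives $0.075/0.1=75\%$. So the certainty $1/(1+\sigma)$ obtained in [2] by counting candidates does not hold against an adversary who knows the frequencies. From now on, published values may repeat.

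## 3. Problem Statement

### 3.1 Preliminaries

The table has $n$ records, whose identities are public. Their sensitive values $X_1,\dots,X_n$ are drawn independently from a public distribution $p$ on $\{x_1,\dots,x_m\}$. We assume $m\ge2$ and $0<p_i<f_i\le1$. Our $p_i$ and $f_i$ correspond to $f_i$ and $f'_i$ in [2]. Put

$$r_i=p_i/f_i,\qquad \gamma=\max_i r_i<1.$$

A deficient set has $p(B)\le\gamma f(B)<\gamma$. Hence $\mu<\gamma$ and $1+\rho_\alpha\le1/(1-\gamma)$.

Multisets of values are vectors of nonnegative integers, and $e_i$ is the $i$-th unit vector. For such a vector $s$ we write $|s|=\sum_i s_i$, $s(B)=\sum_{x_i\in B}s_i$, $f^s=\prod_i f_i^{s_i}$, and $M(s)=|s|!/\prod_i s_i!$.

A *padded bucketization* $T^*$ partitions the records into buckets and gives each bucket a multiset containing its real values. A *scheme* is a randomized map from tables to padded bucketizations, with finite expected output size. Both the partition and the fake values may depend on the data.

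| Symbol | Meaning, for one bucket $g$ |
|---|---|
| $k$ | number of records |
| $h$ | multiset of real values |
| $H$ | published multiset, $H\ge h$ |
| $N$ | number of published values |
| $\sigma$ | number of fake values, $N-k$ |

*Table 2: Notations.*

### 3.2 Privacy Specification

**Definition 1 ($(F',\alpha)$-privacy).** Let $F'=(f_1,\dots,f_m)$ and $0<\alpha\le1$. A scheme is *$(F',\alpha)$-private* if

$$\Pr[X_t=x_i\mid T^*,\,X_C=y]\le f_i$$

for every $i$, output $T^*$, bucket $g$, target $t\in g$, set $C$ of records with $t\notin C$ and $|C\cap g|\le\lceil\alpha|g|\rceil$, and values $y$ such that the conditioning event has positive probability.

Thus up to $c=\min\{\lceil\alpha k\rceil,k-1\}$ members of the target's bucket are corrupted, along with any records outside it. We call $\alpha=1$ *full corruption*.

We will use two consequences of averaging. A posterior bound that holds given more information also holds given less. In particular, adding further fake values independently of the table preserves privacy.

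### 3.3 Utility Metrics

**Definition 2 (Rate and bias).** The *fake rate* $\rho$ is the expected total number of fake values divided by $n$. The *published frequency* of $x_i$ is

$$\hat p_i=\frac{E\sum_g H_{g,i}}{E\sum_g N_g}.$$

The *bias* is $\tau=\max_B|\hat p(B)-p(B)|$. A scheme is *unbiased*, or frequency-preserving, if $\tau=0$.

### 3.4 Problem Description

**Definition 3 (Optimal padding).** Given $p$, $F'$ and $\alpha$, the *optimal rate* is the infimum of $\rho$ over all $n$ and all unbiased $(F',\alpha)$-private schemes.

**Remark 1.** The requirement covers every outcome, however unlikely. Our lower bounds do not apply as stated if breaches of small probability are tolerated. They do apply to dependent records with expected frequencies $p$, and they use only corruptions inside the target's bucket.

## 4. Bounding the Number of Fake Values

### 4.1 One Bucket

**Lemma 1 (Bucket constraint).** *In every possible output of an $(F',\alpha)$-private scheme, every bucket satisfies*

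$$H(B)\le\sigma+(1-\alpha)f(B)\,k\quad\text{for all deficient }B.$$

*Proof.* Condition on the output. Fix a set $C$ of $c$ members and reveal them one at a time. Given those already revealed, the next has a value in $B$ with probability at most $f(B)<1$. So some assignment $y$ to $C$ has positive probability and contains no value of $B$.

Given $X_C=y$, each of the other $k-c$ members has a value in $B$ with probability at most $f(B)$. Hence some table consistent with the output has at most $\lfloor f(B)(k-c)\rfloor$ real values of $B$ in this bucket. This number is 0 if $c=k-1$, and at most $(1-\alpha)f(B)k$ if $c=\lceil\alpha k\rceil$. For that table, all other published occurrences of values in $B$ are among the $\sigma$ fakes. ∎

### 4.2 All Buckets

**Theorem 2 (Lower bound).** *An $(F',\alpha)$-private scheme with bias $\tau$ satisfies*

$$\rho\ge\frac{p(B)-\tau-(1-\alpha)f(B)}{1-p(B)+\tau}\quad\text{for all deficient }B.$$

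*In particular, $\rho\ge\rho_\alpha$ if it is unbiased. Whatever its bias, $\rho\ge(1-\mu)\rho_\alpha$.*

*Proof.* Sum Lemma 1 over the buckets, take expectations, and divide by $n$. This gives

$$(1+\rho)\,\hat p(B)\le\rho+(1-\alpha)f(B).$$

Substituting $\hat p(B)\ge p(B)-\tau$ proves the first claim.

Every real value is published, so also $(1+\rho)\hat p(B)\ge p(B)$. For the set $B$ attaining $\rho_\alpha$, we obtain $\rho\ge p(B)-(1-\alpha)f(B)=(1-p(B))\rho_\alpha\ge(1-\mu)\rho_\alpha$. ∎

A small rate also forces large buckets.

**Lemma 2 (Bucket size).** *An $(F',1)$-private scheme with at most $k$ records per bucket has $\rho\ge(\sum_i r_i-1)/k$.*

*Proof.* Fix a record $t$, and let $\sigma_t$ be the number of fakes in its bucket. After the other members' values are crossed off, $\sigma_t+1$ published values remain. By privacy, $p_i\le f_i\Pr[x_i\text{ remains}]$. Dividing by $f_i$ and summing gives $\sum_i r_i\le E[\sigma_t]+1$. The total number of fakes is at least $\sum_t\sigma_t/k$. ∎

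## 5. Finding Optimal Paddings

A natural plan is to draw the fakes independently from $p$. An adversary who corrupts all other members and sees no $x_i$ then has posterior $H_i/(\sigma+1)$. The fraction of fakes would have to be about $p_i/f_i$. For $p=(0.009,0.991)$ and $F'=(0.01,1)$ this is 90%, whereas $\mu$ is 0.9%. We close the gap by changing the distribution of the fakes.

### 5.1 Two Weight Functions

Define two functions on integer vectors. Both are 0 if some coordinate is negative, and otherwise

$$u_{\rm sum}(s)=1+\sum_i f_i\,u_{\rm sum}(s-e_i),\qquad
u_{\max}(s)=\max\Big\{1,\ \sum_i f_i\,u_{\max}(s-e_i)\Big\}.$$

A word over the values, with multiset $b$, has *weight* $f^b$. It *fits in* $s$ if $b\le s$.

**Lemma 3 (Weights).** *For $s\ge0$:*

1. *$u_{\rm sum}(s)=\sum_{0\le b\le s}M(b)f^b$, the total weight of the words that fit in $s$.*
2. *$M(s)f^s\le u_{\max}(s)\le u_{\rm sum}(s)$.*
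3. *$u_{\max}(s)\le u_{\max}(s+e_i)$ for every $i$.*

*Proof.* All three follow by induction on $|s|$. For (1), separate the empty word and classify the others by their first letter. For (2), compare the two recursions with the identity $M(s)=\sum_{i:s_i>0}M(s-e_i)$, valid for $s\ne0$. For (3), compare the sums defining the two sides term by term. ∎

### 5.2 The Algorithm

Partition the records in any way that does not depend on their sensitive values. Run Algorithm 1 independently on each bucket, with a parameter $0<\varepsilon\le1$.

> **Algorithm 1: PadBucket**
>
> Input: a multiset $h$ of $k$ real values, and $u\in\{u_{\rm sum},u_{\max}\}$.
>
> 1. Set $N=\lceil(1+\rho_\alpha+\varepsilon/2)k\rceil$, $\sigma=N-k$, and $\delta=\varepsilon(1-\gamma)^2/12$.
> 2. Independently of $h$, draw a multiset $Y$ of size $\sigma$ with $\Pr[Y=s]\propto r^s u(s)$.
> 3. Set $H=h+Y$ and $D=\max_B\,(H(B)-Np(B))$, over all sets $B$.
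> 4. With probability $\min\{1,\gamma^{\delta N-D}\}$, *reject* and publish $k$ copies of every value.
> 5. Otherwise, *accept* and publish $H$.

By Lemma 3(1) and $r_if_i=p_i$,

$$r^s u_{\rm sum}(s)=\sum_{a+b=s}r^a\,M(b)p^b. \tag{2}$$

So with $u_{\rm sum}$, Line 2 has a simple description. Draw independent geometric counts $a_i$ with ratios $r_i$, conditioned on $|a|\le\sigma$, and fill the remaining places with samples from $p$.

Since $1+\rho_\alpha\le1/(1-\gamma)$, the parameters satisfy

$$N\le\frac{3k}{1-\gamma},\qquad \delta N\le\frac{\varepsilon(1-\gamma)k}{4},\qquad 4\delta\le\tfrac12\ln\frac1\gamma. \tag{3}$$

Different buckets are independent, so corruptions outside the target's bucket can be ignored. We prove privacy even if the adversary is told whether the bucket was rejected.

**Lemma 4 (Rejected buckets).** *For either weight function:*

1. *Given rejection and all other values, a record has $x_i$ with probability at most $f_i$.*
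2. *The rejection probability satisfies $\pi\le\big(2/(1-\sqrt\gamma)\big)^m e^{-2\delta^2N}$.*

*Proof.* (1) Changing one record changes $D$ by at most 1 for every $Y$. It therefore changes the likelihood of rejection by a factor between $\gamma$ and $1/\gamma$. By Bayes' rule, the posterior is at most $p_i/\gamma\le f_i$.

(2) By Lemma 3(2), the normalizing constant in Line 2 is at least $\sum_{|s|=\sigma}M(s)p^s=1$. Hence $\Pr[Y=s]$ is at most the right side of (2). Let $J_l$ be the multiset of $l$ independent samples from $p$. Since $h$ is distributed as $J_k$, every nonnegative function $\phi$ satisfies

$$E\,\phi(H)\le\sum_{|a|\le\sigma}r^a\,E\,\phi(a+J_{N-|a|}).$$

Hoeffding's lemma states that $Ee^{\lambda(\xi-E\xi)}\le e^{\lambda^2/8}$ for a random variable $\xi\in[0,1]$. With $\lambda=4\delta$ and (3), it gives, for each $B$,

$$E\,e^{4\delta(H(B)-Np(B))}\le e^{2\delta^2N}\sum_{a\ge0}r^ae^{4\delta|a|}\le e^{2\delta^2N}(1-\sqrt\gamma)^{-m}.$$

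Also $\min\{1,\gamma^{\delta N-D}\}\le e^{4\delta(D-\delta N)}$, again by (3). Summing over the $2^m$ sets $B$ proves the claim. ∎

**Lemma 5 (Accepted buckets).** *An accepted $H$ satisfies*

$$H(B)\le\sigma+(1-\alpha)f(B)k-\delta k\quad\text{for all deficient }B. \tag{4}$$

*Given that $H$ is accepted, an assignment of values to the members, with multiset $h$, has posterior probability proportional to $f^h\,u(H-h)$.*

*Proof.* Let $B$ be deficient. By (1), $(1+\rho_\alpha)(1-p(B))\ge1-(1-\alpha)f(B)$. Together with $1-p(B)\ge1-\gamma$ and the choice of $N$, this yields

$$Np(B)\le\sigma+(1-\alpha)f(B)k-\varepsilon(1-\gamma)k/2.$$

Acceptance requires $D<\delta N$. Now (4) follows from (3) and $\delta\le\varepsilon(1-\gamma)/4$.

The acceptance probability depends only on $H$. So the posterior is proportional to $p^hr^{H-h}u(H-h)=r^Hf^hu(H-h)$. ∎

### 5.3 Full Corruption

**Lemma 6.** *For $\alpha=1$, Algorithm 1 with $u_{\max}$ is $(F',1)$-private.*

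*Proof.* Rejected buckets are covered by Lemma 4. In an accepted bucket, cross off the values of all members other than the target. This leaves $s\le H$ with $|s|=\sigma+1$. By Lemma 5, the posterior of $x_i$ is

$$\frac{f_i\,u_{\max}(s-e_i)}{\sum_{l}f_l\,u_{\max}(s-e_l)}.$$

Let $S$ be the set of values occurring in $s$. Since $H(S)\ge\sigma+1$, inequality (4) shows that $S$ is not deficient. As $u_{\max}\ge1$ on nonnegative vectors, the denominator is at least $f(S)\ge1$. By the definition of $u_{\max}$, the denominator therefore equals $u_{\max}(s)$. By Lemma 3(3), the fraction is at most $f_i$. ∎

### 5.4 Partial Corruption

Let $Z_l(s)$ be the total weight of the words of length $l$ that fit in $s$. It is positive exactly for $0\le l\le|s|$. We first find a length at which $Z_l$ is close to its maximum.

**Lemma 7 (Long words).** *Let $|s|\le N$, $m\le N$, and $L=m\ln(2e^2N/m)$. Suppose $\kappa\ge m$ and $\sum_i\min\{s_i,\kappa f_i\}\ge\kappa$. Then some integer $l^*>\kappa-m$ satisfies $Z_{l^*}(s)\ge e^{-L}Z_l(s)$ for all $l$.*

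*Proof.* Ignore values with $s_i=0$. The sum in the hypothesis is continuous and bounded as a function of $\kappa$. Hence some $\kappa^*\ge\kappa$ has $\sum_i\min\{s_i,\kappa^*f_i\}=\kappa^*$. Then $q_i=\min\{f_i,s_i/\kappa^*\}$ is a probability vector.

Put $W=\prod_i(f_i/q_i)^{s_i}$. Every $b\le s$ has $f^b\le Wq^b$, so $Z_l(s)\le W$ for all $l$.

Now take $b_i=\lfloor\kappa^*q_i\rfloor$ and $l^*=|b|>\kappa^*-m$. Then $b\le s$, and $b_i=s_i$ whenever $q_i<f_i$. Thus $f^b=Wq^b$. Since $q_i\ge b_i/\kappa^*$,

$$Z_{l^*}(s)\ge W\cdot M(b)(b/l^*)^b\cdot(l^*/\kappa^*)^{l^*}.$$

The last factor is at least $e^{-(\kappa^*-l^*)}\ge e^{-m}$. The middle factor is the probability of $b$ under the multinomial distribution with $l^*$ trials and probabilities $b/l^*$, for which $b$ is a most likely outcome [13, proof of Theorem 11.1.3]. There are at most $\binom{N+m}{m}\le(2eN/m)^m$ outcomes. Hence $Z_{l^*}(s)\ge We^{-L}$. ∎

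**Lemma 8.** *Let $\Delta=\lfloor\delta k\rfloor-m$, and let $L$ be as in Lemma 7. Suppose $k\ge m$ and $\Delta\ge L$. With $u_{\rm sum}$, every posterior of $x_i$ in Definition 1 for this bucket is at most*

$$f_i\Big(1+\frac{e}{\lfloor\Delta/L\rfloor}\Big).$$

*Proof.* It suffices to treat an accepted bucket with exactly $c$ corrupted members. Let $j=k-c$, so that $j\ge1$ and $j+1\ge(1-\alpha)k$. Crossing off the corrupted values leaves $s\le H$ with $|s|=\sigma+j$. Write $Z_l=Z_l(s)$.

The uncorrupted values form a word of length $j$, in which we list the target first. By Lemmas 5 and 3(1), its posterior is proportional to the total weight of its extensions that fit in $s$. So the posterior of $x_i$ is 0 if $s_i=0$, and otherwise equals

$$\frac{f_i\sum_{l\ge j-1}Z_l(s-e_i)}{\sum_{l\ge j}Z_l}\le f_i\Big(1+\frac{Z_{j-1}}{\sum_{l\ge j}Z_l}\Big). \tag{5}$$

Let $\kappa=j-1+\Delta+m$, so $\kappa\le j-1+\delta k$. Write $\bar B$ for the complement of $B$. For deficient $B$, inequality (4) gives

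$$s(\bar B)\ge\sigma+j-H(B)\ge j-(j+1)f(B)+\delta k\ge j(1-f(B))+\delta k-1\ge\kappa(1-f(B)).$$

Thus $s(\bar B)+\kappa f(B)\ge\kappa$ for deficient $B$. The same holds trivially for all other $B$. Minimizing over $B$ gives the hypothesis of Lemma 7. Hence some $l^*\ge j-1+\Delta$ has $Z_{l^*}\ge e^{-L}Z_{j-1}$.

Walkup's theorem [14] states that the binomial convolution $\sum_a\binom la A_aA'_{l-a}$ of two nonnegative log-concave sequences without internal zeros is log-concave. The sequence $(Z_l)$ is the binomial convolution of the $m$ sequences $(1,f_i,\dots,f_i^{s_i},0,\dots)$, so it is log-concave. Consequently

$$Z_{j-1+d}\ge e^{-Ld/\Delta}Z_{j-1}\qquad(1\le d\le\Delta).$$

The first $\lfloor\Delta/L\rfloor$ of these terms are each at least $Z_{j-1}/e$. Substituting in (5) finishes the proof. ∎

### 5.5 The Optimal Rate

**Theorem 3 (Padding with bounded buckets).** *There is a constant $K$, depending only on $\gamma$ and $\varepsilon$, with the following property. If every bucket has at least $Km$ records, then Algorithm 1 has fake rate at most $\rho_\alpha+\varepsilon$ and bias at most $\varepsilon$. With $u_{\rm sum}$ it is $((1+\varepsilon)F',\alpha)$-private. For $\alpha=1$ and $u_{\max}$ it is $(F',1)$-private.*

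*Proof.* Write $z=k/m$. Lemma 4 and (3) give

$$m\pi\le\Big(\frac{4e^{-2\delta^2z}}{1-\sqrt\gamma}\Big)^m,\qquad
\frac\Delta L\ge\frac{\delta z-2}{\ln(6e^2z/(1-\gamma))}\quad\text{for }z\ge 2/\delta.$$

So we can choose $K\ge 2/\delta$ such that $z\ge K$ implies $m\pi\le\varepsilon/4$, $1/k\le\varepsilon/4$, and $\lfloor\Delta/L\rfloor\ge e/\varepsilon$. Privacy follows from Lemmas 6 and 8.

The expected number of fakes in a bucket is at most $\sigma+\pi mk\le(\rho_\alpha+\varepsilon)k$.

For the bias, let $G$ be the multiset that the bucket publishes. The absolute value of $G(B)-p(B)|G|$ is at most $\delta N$ on acceptance and at most $mk$ on rejection. Its expectation is therefore at most $\varepsilon k/2$. Sum over the buckets and divide by the expected number of published values, which is at least $n$. ∎

**Theorem 4 (Optimal fake rate).** *If $\alpha=1$ or $F'$ has no tie, then the optimal rate is exactly $\rho_\alpha$. More precisely, for every $\eta>0$ and all sufficiently large $n$, there is an unbiased $(F',\alpha)$-private scheme of rate at most $\rho_\alpha+\eta$, with bucket sizes bounded independently of $n$. For arbitrary $F'$ and $\alpha$, the same rate is achieved by an unbiased $((1+\eta)F',\alpha)$-private scheme.*

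*Proof.* The lower bound is Theorem 2. For the upper bound, let $k_0=\lceil Km\rceil$. Any $n\ge k_0$ records can be divided into buckets with sizes between $k_0$ and $2k_0$, and Theorem 3 applies.

We remove the bias as follows. Let $v$ be the expected published multiset of the whole table, and let $p_{\min}=\min_ip_i$. The vector

$$(1+\varepsilon/p_{\min})\,|v|\,p-v$$

is nonnegative, because $v_i\le(p_i+\varepsilon)|v|$. Independently of the table, add a random multiset of fakes with this expectation, spread evenly over the buckets. The scheme becomes unbiased and keeps its privacy. Its rate grows by at most $\varepsilon(1+\rho_\alpha+\varepsilon)/p_{\min}$. Taking $\varepsilon$ small proves the case $\alpha=1$ and the last assertion.

Finally, suppose $F'$ has no tie. Put $\tilde f_i=f_i/(1+\zeta)$ if $f_i<1$, and $\tilde f_i=1$ otherwise. For small $\zeta>0$ we have $\tilde f_i>p_i$, and the deficient sets do not change. So the value of (1) for $\tilde f$ tends to $\rho_\alpha$ as $\zeta\to0$. Apply the last assertion to $\tilde f$, with a parameter at most $\min\{\zeta,\eta/2\}$. The resulting posteriors are at most $f_i$. ∎

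**Example 2.** The experiments in [2] use $f_i=\min\{1,\theta p_i+0.02\}$ with $\theta>1$. Every deficient set then has $p(B)<1/\theta$. So under full corruption, fewer than $1/(\theta-1)$ fakes per record suffice on large tables, however skewed $p$ is. At the default $\theta=8$, this is less than one fake for seven records.

If instead $f_i=\theta p_i$ for all $i$, a maximal deficient set shows that $\mu\ge1/\theta-\max_ip_i$. The optimal rate therefore tends to $1/(\theta-1)$ as $\max_ip_i\to0$. Here $\sum_ir_i=m/\theta$. By Lemma 2, any bounded rate needs buckets of size $\Omega(m)$ for fixed $\theta$, which matches Theorem 3.

**Remark 2.** The recursion for $u_{\max}$ has $\binom{\sigma+m}{m}$ entries, and evaluating (1) is a knapsack-type problem. We make no claim of efficiency for large $m$.

## 6. Tied Thresholds

The thresholds $f_i=1/\ell$ of $\ell$-diversity have ties. Theorem 4 settles them under full corruption. Under partial corruption, a tie can force exact independence among records, which costs extra fakes.

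Take $m=3$, uniform $p$, all $f_i=1/2$, and $\alpha=1/2$. Then $\rho_\alpha=(1/3-1/4)/(2/3)=1/8$. If the thresholds are raised by any small positive amount, the ties disappear and Theorem 4 gives an optimal rate of at most $1/8$.

**Theorem 5 (Cost of a tie).** *For these parameters, every $(F',\alpha)$-private scheme has $\sigma\ge k/6$ in every bucket. Its fake rate is therefore at least $1/6$.*

*Proof.* Condition on an output, and suppose some bucket has $\sigma<k/6$. If $k=1$, then $\sigma=0$ and the value is disclosed. So $k\ge2$ and $c=\lceil k/2\rceil$.

Let $x_3$ be a least frequent value in $H$. Among tables of positive posterior probability, choose one with the largest number $z$ of members having $x_3$. Then

$$z\le H_3\le N/3<7k/18<c.$$

Condition on these $z$ members having $x_3$. By maximality, the other $v=k-z$ members all have $x_1$ or $x_2$. Encode their values as signs $\xi_1,\dots,\xi_v\in\{1,-1\}$.

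Given any $c-z$ or fewer of these signs, each further sign takes either value with probability at most $1/2$, hence exactly $1/2$. So the signs are uniform and $w$-wise independent, where $w=c-z+1\ge2$. Their sum $S$ lies in the interval $[a,b]=[v-2H_2,\ 2H_1-v]$. Its length is $2(\sigma+z-H_3)\le2\sigma$.

Let $d=\lfloor w/2\rfloor$, and let $P_l$ be the elementary symmetric polynomial of degree $l$ in the signs, with $P_{-1}=0$. Polynomials of degree at most $2d$ have the same expectation as under full independence. Thus $P_0,\dots,P_d$ are orthogonal, with $EP_l^2=\binom vl$. The identity

$$SP_{d-1}=dP_d+(v-d+2)P_{d-2}$$

gives $E[SP_{d-1}^2]=0$ and

$$\frac{E[S^2P_{d-1}^2]}{E[P_{d-1}^2]}=d(v-d+1)+(d-1)(v-d+2)\ge(2d-1)(v-d+1).$$

Expanding $E[(S-a)(b-S)P_{d-1}^2]\ge0$, we obtain

$$\sigma^2\ge(b-a)^2/4\ge-ab\ge(2d-1)(v-d+1).$$

Now $2d-1\ge(w-1)/2=(c-z)/2>k/18$. Also $v-d+1\ge k-z/2-c/2+1/2>5k/9$. Hence $\sigma^2>5k^2/162>k^2/36$, a contradiction. ∎

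## 7. Conclusion

Fake values can protect a bucketization against corruption, even with variable thresholds, but they must be allowed to repeat and must be drawn with care. For independent records with a known distribution and $p_i<f_i$, the optimal unbiased rate is $\rho_\alpha$ under full corruption, and under partial corruption when there are no ties. Giving up unbiasedness can reduce it by at most a factor $1-\mu$.

Two exact values remain open: the optimal rate for tied thresholds under partial corruption, and the optimal rate when bias is unrestricted. Our scheme also does not address adversaries with additional knowledge linking identities to sensitive values, as in the negative association attack considered in [2].
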